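# A SHORT CONVERGENCE PROOF FOR TIKHONOV REGULARIZATION WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ramlau's convergence theorem for Tikhonov regularization with a weighted $\ell_p$ penalty, where $1\le p\le 2$ and the weights are at least one. The nonlinear operator is assumed to be weakly sequentially closed, a solution and the a priori guess to have finite penalty, and the parameter to satisfy $\alpha\to0$ and $\delta^2/\alpha\to0$. Then subsequences of the minimizers converge, in the norm of the penalty, to solutions closest to the guess. A single identity for truncated sequences gives both the minimality of the limit and the strong convergence. It replaces the lower semicontinuity argument and the Radon–Riesz lemma of the usual proof.

**Key words.** inverse problems, sparsity, Tikhonov regularization

**AMS subject classifications.** 65J15, 65J20, 65J22

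## 1. Introduction.

We consider an ill-posed, possibly nonlinear equation

$$T(x)=y \tag{1.1}$$

whose right-hand side is known only through data $y^\delta$ with $\|y^\delta-y\|\le\delta$. If the solution is expected to have few significant coefficients in a basis or frame, it is natural to stabilize (1.1) by penalizing a weighted $\ell_p$ norm of these coefficients. The basic question is whether the regularized solutions converge in this norm as $\delta\to0$.

For quadratic penalties, the convergence theory is classical [5]. Daubechies, Defrise and De Mol [4] treated weighted $\ell_p$ penalties and linear operators, and obtained convergence in the Hilbert space norm. Ramlau and Teschke [14] considered nonlinear operators and proved a regularization result for $p=1$. Ramlau [13, Theorems 3.3 and 3.4] proved convergence in the norm of the penalty for all $1\le p\le2$, both when this norm itself is the penalty and when its $p$th power is. His proof uses a four-case representation of $|x-h|-|x|$, a signed scalar inequality, and dominated convergence.

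The simplest earlier proof that we know is due to Grasmair, Haltmeier and Scherzer [8, Lemma 2 and Proposition 7]. After extracting a weak limit, they use weak lower semicontinuity to show that the limit is minimal and that the values of the penalty converge. They then prove the Radon–Riesz property, which says that weak convergence and convergence of the norms imply strong convergence. For this they apply Fatou's lemma in the manner of Novinger [11]. The route through the Radon–Riesz property remains the standard one; see, e.g., [10, 12].

We show that these steps can be replaced by one computation. It measures the distance from the minimizers to a *truncation* of their weak limit. This changes only finitely many terms of the penalty, so the passage to the limit is immediate. The resulting inequality shows that the limit is minimal, and the same inequality then shows that the convergence is strong. Truncation is an old device, and the theorem is Ramlau's. Our contribution is the shorter argument.

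Section 2 fixes the setting. Section 3 contains the theorem, which covers both theorems of [13], and its complete proof. In Section 4 we compare the proof with earlier ones and credit the related ideas.

## 2. Sequence spaces and assumptions on $T$.

Let $T:X\to Y$ be an operator between Hilbert spaces, and let $F^*:\ell_2\to X$ be the synthesis operator of a basis or frame. We work with coefficient sequences $\boldsymbol x=(x_j)_{j\ge1}$ and write $G=T\circ F^*$. A *solution* is a sequence $\boldsymbol x\in\ell_2$ with $G(\boldsymbol x)=y$.

For $1\le p\le2$ and weights $\beta_j\ge1$, set

$$\Psi(\boldsymbol x)=\Psi_{p,\beta}(\boldsymbol x)=\Big(\sum_{j=1}^\infty\beta_j|x_j|^p\Big)^{1/p}\in[0,\infty].$$

This is a norm on the sequences for which it is finite. Suitable wavelet bases and weights give the Besov penalties of [13]. For an a priori guess $\bar{\boldsymbol x}$ and an exponent $q>0$, the Tikhonov functional is

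$$J_\alpha(\boldsymbol x)=\|y^\delta-G(\boldsymbol x)\|^2+2\alpha\,\Psi(\boldsymbol x-\bar{\boldsymbol x})^q . \tag{2.1}$$

Theorems 3.3 and 3.4 of [13] concern $q=1$ and $q=p$, respectively.

Our only assumption on the operator is

$$\boldsymbol x_k\rightharpoonup\boldsymbol x\ \text{ in }\ell_2\quad\text{and}\quad G(\boldsymbol x_k)\to y\qquad\Longrightarrow\qquad G(\boldsymbol x)=y. \tag{2.2}$$

It holds if $G$ is weakly sequentially closed. In particular, it holds under condition (2.6) of [13], which requires $G$ to map weakly convergent sequences $\boldsymbol x_k\rightharpoonup\boldsymbol x$ to norm convergent sequences $G(\boldsymbol x_k)\to G(\boldsymbol x)$.

We use two standard facts about $\ell_2$: every bounded sequence has a weakly convergent subsequence, and weak convergence implies convergence of each coordinate. Finally, we denote truncation by

$$P_n\boldsymbol x=(x_1,\dots,x_n,0,0,\dots).$$

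## 3. The regularization result.

We first record the embedding that provides weak compactness.

**LEMMA 3.1.** *For every sequence $\boldsymbol x$ we have $\|\boldsymbol x\|_{\ell_2}\le\Psi(\boldsymbol x)$.*

*Proof.* By homogeneity, it suffices to consider $\Psi(\boldsymbol x)=1$. Then $|x_j|\le1$, so $|x_j|^2\le\beta_j|x_j|^p$. Now sum over $j$. □

**THEOREM 3.2.** *Let $1\le p\le2$, $\beta_j\ge1$ and $q>0$, and let (2.2) hold. Assume that $\Psi(\bar{\boldsymbol x})<\infty$ and that $\Psi$ is finite at some solution. Let $\alpha(\delta)>0$ satisfy*

$$\alpha(\delta)\to0\quad\text{and}\quad\delta^2/\alpha(\delta)\to0\qquad\text{as }\delta\to0 .$$

*Let $\boldsymbol x^\delta_{\alpha(\delta)}$ be any minimizer of (2.1) with $\alpha=\alpha(\delta)$ and $\|y^\delta-y\|\le\delta$. For $\delta_k\to0$, write $\boldsymbol x_k=\boldsymbol x^{\delta_k}_{\alpha(\delta_k)}$. Then:*

(i) *The sequence $\{\boldsymbol x_k\}$ has a subsequence that converges with respect to $\Psi$, and hence in $\ell_2$.*

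(ii) *Every subsequence that converges, even weakly in $\ell_2$, converges with respect to $\Psi$. Its limit is a solution with minimal $\Psi$-distance to $\bar{\boldsymbol x}$.*

(iii) *If the solution $\boldsymbol x^\dagger$ with minimal $\Psi$-distance to $\bar{\boldsymbol x}$ is unique, then $\Psi(\boldsymbol x^\delta_{\alpha(\delta)}-\boldsymbol x^\dagger)\to0$ as $\delta\to0$.*

*Proof.* Put $\alpha_k=\alpha(\delta_k)$, $\boldsymbol u_k=\boldsymbol x_k-\bar{\boldsymbol x}$, and

$$d=\inf\{\Psi(\boldsymbol x-\bar{\boldsymbol x}):G(\boldsymbol x)=y\}<\infty .$$

Comparing the minimizer $\boldsymbol x_k$ with all solutions gives

$$\|y^{\delta_k}-G(\boldsymbol x_k)\|^2+2\alpha_k\Psi(\boldsymbol u_k)^q\le\delta_k^2+2\alpha_kd^q . \tag{3.1}$$

Thus every $\Psi(\boldsymbol u_k)$ is finite, and the parameter choice yields

$$G(\boldsymbol x_k)\to y,\qquad\limsup_{k\to\infty}\Psi(\boldsymbol u_k)\le d . \tag{3.2}$$

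By Lemma 3.1, $\{\boldsymbol x_k\}$ is bounded in $\ell_2$, so it has a weakly convergent subsequence. Take any such subsequence, again written $\boldsymbol x_k\rightharpoonup\boldsymbol x^*$, and put $\boldsymbol u=\boldsymbol x^*-\bar{\boldsymbol x}$. By (2.2), $\boldsymbol x^*$ is a solution, so $d\le\Psi(\boldsymbol u)\le\infty$.

Subtracting $P_n\boldsymbol u$ from $\boldsymbol u_k$ changes only the first $n$ coordinates. Hence

$$\Psi(\boldsymbol u_k-P_n\boldsymbol u)^p=\Psi(\boldsymbol u_k)^p-\Psi(P_n\boldsymbol u_k)^p+\Psi\big(P_n(\boldsymbol u_k-\boldsymbol u)\big)^p . \tag{3.3}$$

The last two terms are finite sums, and $\boldsymbol u_k\to\boldsymbol u$ in each coordinate. So (3.2) gives, for every $n$,

$$0\le\limsup_{k\to\infty}\Psi(\boldsymbol u_k-P_n\boldsymbol u)^p\le d^p-\Psi(P_n\boldsymbol u)^p . \tag{3.4}$$

Since the right-hand side is nonnegative for all $n$, we have $\Psi(\boldsymbol u)\le d$. Therefore $\Psi(\boldsymbol u)=d$, that is, $\boldsymbol x^*$ has minimal distance to $\bar{\boldsymbol x}$. The right-hand side of (3.4) is then $\Psi(\boldsymbol u-P_n\boldsymbol u)^p$, the remainder of a convergent series. By the triangle inequality,

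$$\limsup_{k\to\infty}\Psi(\boldsymbol x_k-\boldsymbol x^*)\le\limsup_{k\to\infty}\Psi(\boldsymbol u_k-P_n\boldsymbol u)+\Psi(P_n\boldsymbol u-\boldsymbol u)\le2\,\Psi(\boldsymbol u-P_n\boldsymbol u).$$

Letting $n\to\infty$ proves (i) and (ii).

If (iii) failed, there would be $\varepsilon>0$ and $\delta_k\to0$ with $\Psi(\boldsymbol x_k-\boldsymbol x^\dagger)\ge\varepsilon$ for all $k$. But by (i) and (ii), a subsequence converges to $\boldsymbol x^\dagger$ with respect to $\Psi$. □

The proof does not presuppose a solution of minimal distance; it produces one. As in [13], the theorem concerns any given minimizers of (2.1). For their existence, see, e.g., [8, Proposition 5].

### 3.1. A remark on two variants.

The same argument covers two known extensions.

First, the parameter choice enters only through (3.2). Suppose instead that $\alpha_k>0$ and the minimizers $\boldsymbol x_k$ satisfy the discrepancy condition

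$$\delta_k\le\|y^{\delta_k}-G(\boldsymbol x_k)\|\le\tau\delta_k$$

with a fixed $\tau\ge1$. Then $G(\boldsymbol x_k)\to y$, and (3.1) gives $\Psi(\boldsymbol u_k)\le d$. So (3.2) holds, and (i) and (ii) follow; compare [1].

Second, convexity is used only in the triangle inequality. For $0<p<1$, Lemma 3.1 is unchanged and $\Psi^p$ is subadditive. The last estimate becomes

$$\limsup_{k\to\infty}\Psi(\boldsymbol x_k-\boldsymbol x^*)^p\le2\,\Psi(\boldsymbol u-P_n\boldsymbol u)^p,$$

so Theorem 3.2 remains true; compare [6].

## 4. Comparison with earlier proofs.

The comparison (3.1), the extraction of a weak limit, and the subsequence argument for (iii) are classical [5]. They are shared with [8] and [13]. The difference lies in what happens once the weak limit has been found. In our notation, the proof in [8] has three further steps:

1. The penalty is weakly lower semicontinuous, being a sum of nonnegative weakly continuous functionals.
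2. Together with (3.2), this shows that the limit is minimal and that $\Psi(\boldsymbol u_k)\to\Psi(\boldsymbol u)$.
3. A separate lemma applies Fatou's lemma to the terms $\beta_j(2|a|^p+2|b|^p-|a-b|^p)$, where $a$ and $b$ are the $j$th coordinates of $\boldsymbol u_k$ and $\boldsymbol u$. These terms are nonnegative by a scalar convexity inequality. The lemma yields $\Psi(\boldsymbol u_k-\boldsymbol u)\to0$.

Here, (3.3) and the triangle inequality replace all three steps. The bound $\Psi(\boldsymbol u)\le d$, usually supplied by lower semicontinuity, comes from the nonnegativity of the left-hand side of (3.3). Convergence of the values $\Psi(\boldsymbol u_k)$ is not needed as an intermediate step. No auxiliary function has to be found, and no limit is interchanged with an infinite sum.

Splitting a sequence into a finite part and a tail is standard. The closest explicit estimate that we know in regularization theory is that of Burger, Flemming and Hofmann [3, Lemma 5.1]. It treats $p=1$ and a solution already known to lie in $\ell_1$, and is used to derive convergence rates. Elementary proofs of the Radon–Riesz property in sequence spaces are also known; see [7] and the comments on [12, Proposition 1]. That property has a finite penalty at the limit and convergence of the penalties among its hypotheses, so these proofs replace step 3 but still need steps 1 and 2.

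Finally, (3.3) is a finite counterpart of the Brezis–Lieb relation [2], whose sequence space form is familiar from fixed point theory; see Lim [9] for $\ell_1$. We do not use that relation. The proof above shows that its trivial case, in which the subtracted sequence has finite support, already suffices for the regularization theorem.
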